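\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\one}{\mathbf{1}_n}

\begin{document}

\title{The Exact Price of Sparsification in Decentralized Learning with Arbitrary Peer Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Decentralized learning can save traffic by letting each worker average only a random $1/c$ fraction of its model with a single peer. When the peers are drawn i.i.d., this makes consensus about $c$ times slower. Practical peer schedules, however, are periodic or adaptive, and each coordinate then sees only a random subsequence of the schedule. We ask how much this can hurt, and whether it can help. The answer has three parts: 1) For every fixed sequence of matchings and every initial state, sparsification multiplies the expected decrease of the consensus error by a factor between $c/(2c-1)^2$ and $2c-1$. For adaptive peer selection the extreme factors are $(\sqrt c+\sqrt{c-1})^{\pm2}$. All four constants are optimal, and none depends on the number of workers, the number of rounds or a spectral gap. 2) Sending less can save rounds. On the round-robin tournament with many workers, sparsified gossip needs $2c-1$ times fewer rounds than full exchange. On a variant of it with $n$ workers, sparsification reduces the training time of a quadratic problem from $\Omega(n^2)$ to $O(n)$ rounds. 3) Mutual exchange is essential. If a worker may send to one peer and receive from another, the slowdown is not bounded by any function of $c$.
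\end{abstract}

\section{Introduction}
Communication often limits the speed of distributed training. In decentralized learning \cite{lian}, $n$ workers keep their models in the columns of a matrix $Y\in\R^{N\times n}$ and mix them in round $t$ with a gossip matrix $W_t$. Tang, Shi and Chu \cite{saps} proposed SAPS-PSGD, in which the workers are paired and each pair averages a random $1/c$ fraction of the coordinates. Its exchange step is
\begin{equation}\label{eq:exchange}
\cS_t(Y)=Y-M_tY(I-W_t),
\end{equation}
where $M_t$ is a diagonal $0/1$ mask. Unlike difference compression \cite{choco}, this step needs no stored copies of other models, so the peers can change freely.

The analysis in \cite{saps} assumes that the $W_t$ are i.i.d. A random subsequence of an i.i.d.\ sequence is again i.i.d., so the mask merely slows the clock by a factor $c$. However, the peer selection rule of \cite{saps} depends on which pairs have met recently, and many other schedules are periodic. For these schedules the order of the meetings matters. With $c=100$, a coordinate takes part in one round out of a hundred, and the sequence that it sees may look very different from the one that was designed. This suggests the following question: \emph{given a schedule, how does sparsified exchange compare with full exchange on that same schedule?}

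To our knowledge, existing results do not answer it. General analyses of changing topologies \cite{unified} assume that the matrices actually applied contract, which is the point in question. The sharpest comparisons for products of projections \cite{gao,ov,gm,kwon} relate a product to the average of its factors. In one direction they lose the square of the number of factors, and this loss is unavoidable \cite{gm}. We compare the two products directly and lose nothing in their length. Our contributions are as follows:
\begin{itemize}
\item We determine the exact range of the effect of sparsification, for fixed and for adaptive schedules (Theorems \ref{thm:main} and \ref{thm:sharp}). Gao's quantum union bound \cite{gao} is the limit $c\to\infty$ of our lower bounds.
\item We deduce a non-convex convergence rate under adaptive peer selection (Theorem \ref{thm:sgd}). It covers the history-dependent rule of \cite{saps} whenever that rule remembers at least $\log_2 n$ rounds.
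\item We show that sparsification can reduce the number of rounds by a factor of order $n$, both for consensus and for training (Theorems \ref{thm:rr} and \ref{thm:train}).
\item We show that no bound on the slowdown holds for directed single-peer schedules (Theorem \ref{thm:directed}).
\end{itemize}

Section \ref{sec:alg} describes the algorithm and the quantities to be compared. Section \ref{sec:analysis} proves the general bounds, and Section \ref{sec:cases} studies extremal schedules. Section \ref{sec:related} discusses related work, and Section \ref{sec:conclusion} concludes.

\section{Algorithm}\label{sec:alg}

\subsection{Model Sparsification}
Let $c\ge1$ be the compression ratio, and put $p=1/c$ and $q=1-p$. The diagonal entries of $M_t\in\R^{N\times N}$ are independent Bernoulli variables with mean $p$. Thus \eqref{eq:exchange} multiplies each row of $Y$ by $W_t$ with probability $p$ and otherwise leaves it alone. In the first case we say that round $t$ is \emph{selected} for that row. As in \cite[Algorithm 2]{saps}, a training round is a local step followed by an exchange:
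\begin{equation}\label{eq:sgd}
X_t=\cS_t(X_{t-1}-\gamma G_t),
\end{equation}
where column $i$ of $G_t$ is a stochastic gradient of worker $i$'s objective $f_i$ at its model $\mathbf{x}^{(i)}_{t-1}$.

\subsection{Gossip Matrix}\label{subsec:gossip}
The gossip matrix of a matching replaces the values of each matched pair by their mean and fixes unmatched workers. It is an orthogonal projection, and we identify it with the matching. A schedule $(W_t)$ is \emph{fixed} if it is deterministic. It is \emph{adaptive} if $W_t$ may depend on everything before round $t$, including models, bandwidths and earlier masks.

An example is the rule of \cite[Algorithm 3]{saps}, for even $n$. It forms the graph of the pairs used in the previous $K=T_{thres}-1$ rounds. If this \emph{recent graph} is connected, it prefers fast links. Otherwise it takes a maximum matching among all pairs that join different components. Leftover workers are then paired off.

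\subsection{Communication Complexity Analysis}
Call $Z\in\R^{N\times n}$ \emph{centered} if its rows sum to zero. Its squared Frobenius norm $\|Z\|^2$ is then the consensus error. From $Y_0=\hat Y_0=Z$, define the \emph{sparse run} and the \emph{full run} by
\[
Y_t=\cS_t(Y_{t-1}),\qquad \hat Y_t=\hat Y_{t-1}W_t .
\]
Both runs use the same realized matrices $W_t$, also when the schedule is adaptive. Their \emph{progress} in $T$ rounds is
\[
D_c=\|Z\|^2-\E\|Y_T\|^2,\qquad D_1=\|Z\|^2-\E\|\hat Y_T\|^2 .
\]

The \emph{consensus time} $\tau_c$ is the least $\tau$ such that, for every time $s$ and every centered $Z$, the sparse run started from $Z$ at time $s$ satisfies $\E[\|Y_{s+\tau}\|^2\mid\cF_s]\le\|Z\|^2/2$ almost surely. Here $\cF_s$ is the history after round $s$. We define $\tau_1$ likewise for the full run. The expected traffic of a worker in $\tau_c$ exchanges is $2N\tau_c/c$. Table \ref{table:comm} summarizes the results in these terms.

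\begin{table}[!ht]
\centering
\caption{Effect of sparsification on the cost of consensus.}\label{table:comm}
\begin{tabular}{|l|c|c|}
\hline
Schedule & Rounds, $\tau_c/\tau_1$ & Traffic ratio\\\hline\hline
I.i.d.\ matchings (cf.\ \cite{saps}) & $\Theta(c)$ & $\Theta(1)$\\\hline
Any matchings, upper bound & $7c$ & $7$\\\hline
Any matchings, lower bound & $1/(7c)$ & $1/(7c^2)$\\\hline
Round robin, $n\to\infty$ & $1/(2c-1)$ & $1/(2c^2-c)$\\\hline
Directed single-peer & unbounded & unbounded\\\hline
\end{tabular}
\end{table}

\section{Convergence Analysis}\label{sec:analysis}
We use the following notation:
\begin{itemize}
\item $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$: the Frobenius inner product and norm.
\item $\one$: the all-one column vector, and $\Pi=I-\one\one^\top/n$.
\item $\|A\|_W^2=\langle A(I-W^2),A\rangle$. If $W$ is an orthogonal projection, then $\|A\|_W=\|A(I-W)\|$.
\item $\kappa=(\sqrt c+\sqrt{c-1})^2$. Note that $\kappa<4c$ and
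\[
\kappa=(1+\sqrt q)^2/p=p/(1-\sqrt q)^2 .
\]
\item $\Gamma$: a geometric variable on $\{1,2,\dots\}$ with mean $c$. It satisfies $p\,\E\Gamma^2=2c-1$.
\end{itemize}

\subsection{Assumptions}
\begin{enumerate}
\item $W_t$ is symmetric, $0\preceq W_t\preceq I$, and $W_t\one=\one$.
\item $W_t$ is $\cF_{t-1}$-measurable, and $M_t$ is independent of $\cF_{t-1}$. Any randomness used to choose $W_t$ is included in $\cF_{t-1}$.
\item Each $\nabla f_i$ is $L$-Lipschitz, $f=\frac1n\sum_if_i$ is bounded below, and $\frac1n\sum_i\|\nabla f_i(\mathbf{x})-\nabla f(\mathbf{x})\|^2\le\zeta^2$ for all $\mathbf{x}$.
\item Given $\cF_{t-1}$, the columns of $G_t$ are independent and unbiased, each with variance at most $\sigma^2$.
\end{enumerate}
Assumption 1 holds for all matchings and all lazy symmetric gossip matrices. Assumptions 3 and 4 are needed only for training.

\subsection{Useful Facts}
\begin{lemma}\label{lem:step}
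Let $W$ be symmetric with $0\preceq W\preceq I$, and let $\cS$ be the corresponding exchange step. For fixed matrices $A$ and $B$,
\begin{align}
\|A\|^2-\|AW\|^2&=\|A\|_W^2,\label{eq:a}\\
\|B\|^2-\E\|\cS(B)\|^2&=p\|B\|_W^2,\label{eq:b}\\
\langle A,B\rangle-\langle AW,\E\cS(B)\rangle&\le\|A\|_W\|B\|_W.\label{eq:c}
\end{align}
If $W$ is an orthogonal projection, then also
\begin{equation}\label{eq:d}
\|B\|^2-\|\E\cS(B)\|^2=(1-q^2)\|B\|_W^2 .
\end{equation}
\end{lemma}
\begin{proof}
Eq.~\eqref{eq:a} is the definition, and applying it to each row gives \eqref{eq:b}. Since $\E\cS(B)=B(qI+pW)$, the left side of \eqref{eq:c} equals $\langle AC,B\rangle$ with
\[
C=I-qW-pW^2=(I-W)(I+pW).
\]
We have $0\preceq C\preceq I-W^2$, so Cauchy--Schwarz for the form defined by $C$ gives \eqref{eq:c}. For a projection, $\E\cS(B)=BW+qB(I-W)$ is an orthogonal sum, which gives \eqref{eq:d}.
\end{proof}

The next lemma shows that perfect matchings can imitate arbitrary projections. We use it to prove optimality.

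\begin{lemma}\label{lem:embed}
Let $P_1,\dots,P_m$ be orthogonal projections on $\R^d$, and let $\eta>0$. There are an even $n$, perfect matchings $W_1,\dots,W_m$ on $n$ workers, and a linear map $J$ from $\R^d$ to the centered row vectors such that, for all $\mathbf z$ and $k$,
\[
\big|\|J\mathbf z\|-\|\mathbf z\|\big|\le\eta\|\mathbf z\|,\quad
\|(J\mathbf z)W_k-JP_k\mathbf z\|\le\eta\|\mathbf z\|.
\]
\end{lemma}
\begin{proof}
Let $\mathbf g_1,\mathbf g_2,\dots$ be independent standard Gaussian vectors in $\R^d$. Give $n=2h$ workers the labels $\pm\mathbf g_1,\dots,\pm\mathbf g_h$. The entry of $J\mathbf z$ at the worker with label $\mathbf a$ is $\langle\mathbf a,\mathbf z\rangle/\sqrt n$. Then $J\mathbf z$ is centered. The empirical covariance tends to $I$ almost surely, so the first inequality holds for large $h$.

Put $R_k=2P_k-I$, an orthogonal involution. The empirical measures of $(R_k\mathbf g_i)_{i\le h}$ and $(-\mathbf g_i)_{i\le h}$ converge almost surely to the standard Gaussian, weakly and in second moment. Their quadratic Wasserstein distance therefore tends to zero. By Birkhoff's theorem an optimal coupling is given by a permutation $\pi_k$, so
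\[
\frac1h\sum_{i\le h}\|R_k\mathbf g_i+\mathbf g_{\pi_k(i)}\|^2\to0 .
\]
Let $W_k$ match $\mathbf g_i$ with $-\mathbf g_{\pi_k(i)}$, and write $\mathbf a'$ for the label of the peer of $\mathbf a$. Since $\|\mathbf a'-R_k\mathbf a\|=\|\mathbf a-R_k\mathbf a'\|$, the mean of $\|\mathbf a'-R_k\mathbf a\|^2$ over all workers tends to zero. The entry of $(J\mathbf z)W_k-JP_k\mathbf z$ at $\mathbf a$ is $\langle\mathbf a'-R_k\mathbf a,\mathbf z\rangle/(2\sqrt n)$, which gives the second inequality for large $h$.
\end{proof}

\subsection{Consensus Analysis}
\begin{theorem}\label{thm:main}
Under Assumptions 1 and 2, for every $Z$ and $T$,
\begin{equation}\label{eq:adaptive}
\kappa^{-1}D_1\le D_c\le\kappa D_1 .
\end{equation}
If the schedule is a fixed sequence of orthogonal projections, such as matchings, then
\begin{equation}\label{eq:fixed}
\frac{c}{(2c-1)^2}\,D_1\le D_c\le(2c-1)\,D_1 .
\end{equation}
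\end{theorem}
\begin{proof}
Put $V=\sum_{t\le T}\E\|Y_{t-1}\|_{W_t}^2$. Apply Lemma \ref{lem:step} conditionally on $\cF_{t-1}$, with $A=\hat Y_{t-1}$ and $B=Y_{t-1}$, and sum over $t$. Eqs.~\eqref{eq:a} and \eqref{eq:b} give
\begin{equation}\label{eq:sums}
D_1=\sum_{t\le T}\E\|\hat Y_{t-1}\|^2_{W_t},\qquad D_c=pV .
\end{equation}
Eq.~\eqref{eq:c} and Cauchy--Schwarz give
\[
\|Z\|^2-\E\langle\hat Y_T,Y_T\rangle\le\sqrt{D_1V}.
\]
Expanding the distance between the two runs, we obtain
\[
0\le\E\|\hat Y_T-Y_T\|^2\le2\sqrt{D_1V}-D_1-pV .
\]
This says $(\sqrt{D_1}-\sqrt V)^2\le qV$. Hence
\[
(1-\sqrt q)^2V\le D_1\le(1+\sqrt q)^2V,
\]
and $D_c=pV$ gives \eqref{eq:adaptive}.

For a fixed schedule, $\hat Y_t$ is deterministic and $\bar Y_t=\E Y_t$ satisfies $\bar Y_t=\bar Y_{t-1}(qI+pW_t)$. Put $\bar V=\sum_{t\le T}\|\bar Y_{t-1}\|^2_{W_t}$. We repeat the argument with $B=\bar Y_{t-1}$, using \eqref{eq:d} in place of \eqref{eq:b}:
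\[
0\le\|\hat Y_T-\bar Y_T\|^2\le2\sqrt{D_1\bar V}-D_1-(1-q^2)\bar V .
\]
Thus $|\sqrt{D_1}-\sqrt{\bar V}|\le q\sqrt{\bar V}$, that is,
\begin{equation}\label{eq:meanone}
p^2\bar V\le D_1\le(1+q)^2\bar V .
\end{equation}
Jensen's inequality gives both $\bar V\le V$ and $\|\bar Y_T\|^2\le\E\|Y_T\|^2$. Therefore
\begin{equation}\label{eq:meantwo}
p\bar V\le D_c\le\|Z\|^2-\|\bar Y_T\|^2=p(1+q)\bar V .
\end{equation}
Since $1+q=(2c-1)/c$, Eqs.~\eqref{eq:meanone} and \eqref{eq:meantwo} give \eqref{eq:fixed}.
\end{proof}

\textbf{Remark.} The proof uses only that each mask entry has conditional mean $p$, so it covers masks with exactly $N/c$ ones. It covers an independent mask for each pair, by treating the pairs of a round one at a time. It also applies to orthogonal projections in any Hilbert space, and hence to randomly skipped updates in Kaczmarz iterations and Gibbs samplers.

\begin{corollary}\label{cor:time}
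Under Assumptions 1 and 2,
\[
\tau_1/(7c)\le\tau_c\le7c\,\tau_1 .
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:adaptive} conditionally at the start of a window of $\tau_1$ rounds. The expected error of the sparse run shrinks by a factor at most $1-1/(8c)$. Thus $\lceil8c\ln2\rceil\le7c$ windows halve it. The other direction is symmetric.
\end{proof}

Let $U=\sum_{t\le T}\|Z(I-W_t)\|^2$ for a fixed sequence of projections. By \eqref{eq:sums}, $cD_c\to U$ as $c\to\infty$. The lower bound in \eqref{eq:fixed} then becomes $D_1\le4U$, which is Gao's inequality \cite{gao}. Since $U$ ignores the order of the rounds, heavy sparsification makes every order nearly optimal per unit of traffic.

\begin{corollary}\label{cor:order}
For $T$ fixed matchings, in any order, $cD_c\le4U$ for all $c\ge1$, and $cD_c\ge U/e$ for all $c\ge T$.
\end{corollary}
\begin{proof}
For the first claim, apply Gao's inequality to the selected rounds of each row and take expectations. For the second, a row has no selected round before $t$ with probability $q^{t-1}\ge(1-1/T)^{T-1}\ge1/e$. Hence $V\ge U/e$ in \eqref{eq:sums}.
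\end{proof}

\subsection{Convergence Analysis}
SAPS-PSGD outputs the model of a single worker, so we measure the error by
\[
\mathcal E_t=\frac1n\sum_{i=1}^n\E\|\nabla f(\mathbf x_t^{(i)})\|^2 .
\]

\begin{theorem}\label{thm:sgd}
Under Assumptions 1--4, let all workers start from $\mathbf x_0$, and put $\Delta=f(\mathbf x_0)-\inf f$. Let $\tau\ge\tau_c$ be an integer, for example $\tau=\lceil7c\tau_1\rceil$. If $0<\gamma\le1/(10L\tau)$, then \eqref{eq:sgd} satisfies
\begin{multline*}
\frac1T\sum_{t=0}^{T-1}\mathcal E_t\le\frac{4\Delta}{\gamma T}+\frac{2L\gamma\sigma^2}{n}\\
+192L^2\gamma^2(\tau\sigma^2+2\tau^2\zeta^2).
\end{multline*}
\end{theorem}
\begin{proof}
For every mask, $\cS_r$ is linear and nonexpansive. It commutes with right multiplication by $\Pi$ and preserves the average of the columns. Put $e_t=\frac1n\E\|X_t\Pi\|^2$, $\bar{\mathbf x}_t=X_t\one/n$ and $\bar G_r=\E[G_r\mid\cF_{r-1}]$.

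Fix $t\ge1$ and let $s=\max(t-\tau,0)$. Let $Y$ be the sparse run started from $X_s\Pi$ at time $s$. Then $X_t\Pi=Y_t-\gamma(A_t+B_t)$, where $A_s=B_s=0$ and
\begin{align*}
A_r&=\cS_r(A_{r-1}+\bar G_r\Pi),\\
B_r&=\cS_r(B_{r-1}+(G_r-\bar G_r)\Pi).
\end{align*}
We have $\E\|Y_t\|^2\le ne_s/2$, where both sides vanish if $s=0$. Since $B_{r-1}$ is $\cF_{r-1}$-measurable, $\E\|B_r\|^2\le\E\|B_{r-1}\|^2+n\sigma^2$. Also $\|A_t\|^2\le\tau\sum_{r=s+1}^t\|\bar G_r\Pi\|^2$, and
\begin{align*}
\|\bar G_r\Pi\|^2&\le\sum_i\|\nabla f_i(\mathbf x^{(i)}_{r-1})-\nabla f(\bar{\mathbf x}_{r-1})\|^2\\
&\le2L^2\|X_{r-1}\Pi\|^2+2n\zeta^2 .
\end{align*}
By Young's inequality, $\|X_t\Pi\|^2\le\frac32\|Y_t\|^2+6\gamma^2(\|A_t\|^2+\|B_t\|^2)$. Thus
\[
e_t\le\tfrac34e_s+12\gamma^2L^2\tau\sum_{r=s}^{t-1}e_r+6\gamma^2(\tau\sigma^2+2\tau^2\zeta^2).
\]
As $12\gamma^2L^2\tau^2\le1/8$, induction gives
\begin{equation}\label{eq:et}
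e_t\le48\gamma^2(\tau\sigma^2+2\tau^2\zeta^2).
\end{equation}

The average evolves as $\bar{\mathbf x}_{t+1}=\bar{\mathbf x}_t-\gamma G_{t+1}\one/n$. The averaged gradient has variance at most $\sigma^2/n$, and mean squared bias at most $L^2e_t$ relative to $\nabla f(\bar{\mathbf x}_t)$. Smoothness and $\gamma\le1/L$ give the usual descent inequality
\begin{multline*}
\E f(\bar{\mathbf x}_{t+1})\le\E f(\bar{\mathbf x}_t)-\frac\gamma2\E\|\nabla f(\bar{\mathbf x}_t)\|^2\\
+\frac{\gamma L^2}2e_t+\frac{L\gamma^2\sigma^2}{2n}.
\end{multline*}
Sum over $t$, and use \eqref{eq:et} and $\mathcal E_t\le2\E\|\nabla f(\bar{\mathbf x}_t)\|^2+2L^2e_t$.
\end{proof}

\textbf{Remark.} With a tuned $\gamma$, the average error is at most $\epsilon$ after
\[
O\Big(L\Delta\Big(\frac{\sigma^2}{n\epsilon^2}+\frac{\sigma\sqrt{c\tau_1}+\zeta c\tau_1}{\epsilon^{3/2}}+\frac{c\tau_1}{\epsilon}\Big)\Big)
\]
rounds. The form of this rate and the window argument come from \cite{unified}. What Theorem \ref{thm:main} adds is that only the consensus time of \emph{full} exchange has to be known. We illustrate this with the rule of Section \ref{subsec:gossip}.

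\begin{corollary}
If $K\ge\ell=\lceil\log_2n\rceil$, that rule has $\tau_c\le42cKn^2$, for all bandwidths and all ways of breaking ties.
\end{corollary}
\begin{proof}
We show that the pairs of any $2K$ consecutive rounds form a connected graph. Consider the last $\ell$ of these rounds. If the recent graph is connected in one of them, we are done. Otherwise each takes a maximum matching between components.

Suppose that one of these matchings is not perfect. Its unmatched workers, at least two, lie in a single component $C$. Every matched pair meets $C$, since otherwise we could match its two ends to two unmatched workers. So all workers outside $C$ are matched into $C$, and we are again done.

If all $\ell$ matchings are perfect, each joins every component of the union of the earlier ones to another such component. The smallest component doubles in size each time, and $2^\ell\ge n$.

By \cite{noot}, consecutive doubly stochastic matrices with positive diagonals, nonzero entries at least $\eta$ and a strongly connected union multiply the consensus error by at most $1-\eta/(2n^2)$. Here $\eta=1/2$, so $3n^2$ windows halve the error and $\tau_1\le6Kn^2$. Now apply Corollary \ref{cor:time}.
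\end{proof}

\section{Case Study}\label{sec:cases}
We first show that Theorem \ref{thm:main} is exact. We then exhibit speedups in consensus and in training, and finally turn to directed schedules. Let $P(\phi)$ be the projection of $\R^2$ onto the line at angle $\phi$. It removes the fraction $\sin^2(\phi-\phi')$ of the squared norm of a vector at angle $\phi'$.

\subsection{Optimality of the Constants}
\begin{theorem}\label{thm:sharp}
For every $c>1$, none of the four constants in \eqref{eq:adaptive} and \eqref{eq:fixed} can be improved, even for $N=1$ and perfect matchings.
\end{theorem}
\begin{proof}
It suffices to give finite schedules of projections on some $\R^d$. Indeed, replace the projections by the matchings of Lemma \ref{lem:embed} and the initial vector $\mathbf z$ by $J\mathbf z$. For each mask sequence, each new run is within $t\eta\|\mathbf z\|$ of the image under $J$ of the old one after $t$ rounds. So $D_1$ and $D_c$ converge to their old values as $\eta\to0$.

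In all examples the initial vector is the unit vector at angle $0$ in $\R^2$. We let $\varepsilon\to0$ and then $T\to\infty$, and omit terms that are $o(\varepsilon^2)$ for fixed $T$.

\emph{1) Both bounds in \eqref{eq:adaptive}.} Let $s=\pm q^{-1/2}$. In round $t$, use $P(\varepsilon s^t)$ if no earlier round was selected. Otherwise repeat the previous projection, which moves neither run. The first case has probability $q^{t-1}$. In that case the sparse run is at angle $0$, and for $t\ge2$ the full run is at angle $\varepsilon s^{t-1}$. Since $q^{t-1}s^{2t}=1/q$,
\[
D_c=\frac{\varepsilon^2}{q}\,pT,\qquad
D_1=\frac{\varepsilon^2}q\big(1+(T-1)(1\mp\sqrt q)^2\big).
\]
The ratio tends to $p/(1\mp\sqrt q)^2=\kappa^{\pm1}$.

\emph{2) The upper bound in \eqref{eq:fixed}.} Use $P(\varepsilon t)$ in round $t$. Then $D_1=T\varepsilon^2$. The sparse run lags behind the line of round $t$ by an angle distributed as $\varepsilon\min(\Gamma,t)$. Hence $D_c=p\varepsilon^2\sum_{t\le T}\E\min(\Gamma,t)^2$, and the ratio tends to $p\,\E\Gamma^2=2c-1$.

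\emph{3) The lower bound in \eqref{eq:fixed}.} Here the first inequality of \eqref{eq:meantwo} must be nearly tight. We arrange this by sending the noise of the masks into directions that later rounds do not see.

Let $\mathbf u_t\in\R^2$ be a unit normal to the line at angle $(-1)^t\varepsilon$. Work in $\R^2\oplus F_1\oplus\dots\oplus F_T$ with $\dim F_t=\ell-1$. Choose an orthonormal basis $\mathbf b_{t,1},\dots,\mathbf b_{t,\ell}$ of $\R\mathbf u_t\oplus F_t$ with $\langle\mathbf b_{t,k},\mathbf u_t\rangle=\ell^{-1/2}$ for all $k$. The schedule has $T$ blocks of $\ell$ rounds. Round $k$ of block $t$ projects onto $\mathbf b_{t,k}^\perp$.

Let $\beta_t$ be the fraction of selected rounds in block $t$. The state $\mathbf y$ before this block has no component in $F_t$, so $\langle\mathbf y,\mathbf b_{t,k}\rangle=\ell^{-1/2}\langle\mathbf y,\mathbf u_t\rangle$. The block therefore lowers the squared norm by $\beta_t\langle\mathbf y,\mathbf u_t\rangle^2$, and applies $I-\beta_t\mathbf u_t\mathbf u_t^\top$ to the component in $\R^2$.

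The full run has $\beta_t=1$, so $D_1=(4T-3)\varepsilon^2$. For the sparse run, let $\ell\to\infty$ before taking the other limits, so that $\beta_t\to p$. Its component in $\R^2$ after block $t$ is then $(1,\varepsilon w_t)+O(\varepsilon^2)$, where $w_0=0$ and $w_t=qw_{t-1}+p(-1)^t$. Thus
\[
D_c=p\varepsilon^2\sum_{t\le T}\big(w_{t-1}-(-1)^t\big)^2 .
\]
As $w_t=\big((-1)^t-q^t\big)p/(1+q)$, the summands tend to $4/(1+q)^2$. The ratio tends to $p/(1+q)^2=c/(2c-1)^2$.
\end{proof}

\subsection{Consensus on the Round-Robin Tournament}
Label the workers by $\mathbb Z_n$, and let $W^{(j)}$ match $i$ with $j-i$. A worker with $2i=j$ is idle. For $1\le k<n/2$ put $\theta_k=\pi k/n$, and let $\cH_k$ be the plane of row vectors
\[
\big(r\cos(2\theta_ki-\phi)\big)_{i\in\mathbb Z_n},
\]
with polar angle $\phi$. These planes are mutually orthogonal. They span the centered vectors, together with $((-1)^i)_i$ when $n$ is even. The substitution $i\mapsto j-i$ sends $\phi$ to $2j\theta_k-\phi$. Hence
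\begin{equation}\label{eq:fourier}
W^{(j)}\text{ acts on }\cH_k\text{ as }P(j\theta_k).
\end{equation}
For odd $n$, the schedule $W_t=W^{(t)}$ is the classical round-robin tournament: every pair meets once in any $n$ consecutive rounds. It attains the extreme speedup allowed by \eqref{eq:fixed}.

\begin{theorem}\label{thm:rr}
For the round-robin tournament with odd $n\ge5$, we have $\tau_c=\Theta(c+n^2/c)$, uniformly in $n$ and $c\ge1$. For fixed $c$ and $n\to\infty$,
\[
\tau_c\sim\frac{n^2\ln2}{\pi^2(2c-1)} .
\]
\end{theorem}
\begin{proof}
The error is a sum over rows and planes, so consider one row in one plane $\cH_k$. The gaps between selected rounds are independent copies of $\Gamma$. By \eqref{eq:fourier}, each selected round after the first multiplies the error by an independent copy of $\cos^2(\Gamma\theta_k)$. So does the first, if we start at time $0$ and angle $0$. From $\E z^{\Gamma}=pz/(1-qz)$ we compute
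\[
a_k:=\E\sin^2(\Gamma\theta_k)=\frac{(1+q)\sin^2\theta_k}{p^2+4q\sin^2\theta_k}\ge a_1 .
\]
Let $u_t$ be the worst-case expected fraction of the error left after $t$ rounds. Let $\nu_t\sim\mathrm{Bin}(t,p)$ count the selected rounds. The error never increases, so for every $j\ge1$,
\begin{align*}
u_t&\ge(1-a_1)^j-\Pr(\nu_t>j),\\
u_t&\le(1-a_1)^{j-1}+\Pr(\nu_t<j).
\end{align*}

For fixed $c$ we have $a_1\sim c(2c-1)\pi^2/n^2$. Take $t=\lfloor\beta n^2\rfloor$ and $j=\lfloor(1\pm\eta)t/c\rfloor$. Letting $n\to\infty$ and then $\eta\to0$ gives $u_t\to e^{-\beta(2c-1)\pi^2}$. This proves the asymptotic formula.

In general, $\sin\theta_1\ge2/n$ gives $1/a_1\le2+n^2/(4c^2)$. Take $j=\lceil2/a_1\rceil+1$ and $t=\lceil4jc\rceil$. The time of the $j$-th selected round has mean $jc$, so Markov's inequality gives $u_t\le e^{-2}+1/4<1/2$. Hence $\tau_c=O(c+n^2/c)$. Conversely, $q^{\tau_c}\le1/2$ forces $\tau_c\ge c/2$. For $c=1$ we have $u_t\ge\cos^{2t}\theta_1$, so $\tau_1=\Omega(n^2)$, and Corollary \ref{cor:time} gives $\tau_c=\Omega(n^2/c)$.
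\end{proof}

For $c=100$ and $n\to\infty$, discarding $99\%$ of each message thus divides the number of rounds by $199$ and the traffic by $19{,}900$. The reason is that consecutive rounds act almost identically on $\cH_1$. Advancing $g$ rounds in one jump removes about $g^2\theta_1^2$ of the error, while passing through all of them removes only about $g\theta_1^2$.

\subsection{Convergence vs.\ Communication Cost}
The speedup also occurs in training, from a common initial model. Let $n\ge5$ be odd and $h=\lfloor n/3\rfloor$. Let $j(t)$ walk back and forth between $-h$ and $h$ in unit steps, with $j(0)=0$, and take $W_t=W^{(j(t))}$. Consider the scalar objectives
\[
f_i(x)=\tfrac12\big(x-\sqrt2\cos(2\pi i/n)\big)^2
\]
with exact gradients and $x_0=1$. Here $L=\zeta=1$, $\Delta=1/2$ and $\nabla f(x)=x$.

\begin{theorem}\label{thm:train}
With full exchange and any learning rates $\gamma_t\in[0,1]$, we have $\mathcal E_t\ge1/10$ for all $t\le n^2/20$. With $c=2n$ and a suitable constant learning rate, the average error is at most $\epsilon\in(0,1)$ after $O(n\epsilon^{-3/2})$ rounds.
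\end{theorem}
\begin{proof}
Put $\phi_t=j(t)\theta_1$, so that $\cos\phi_t\ge1/2$. By \eqref{eq:fourier}, the iterates under full exchange are $x_t^{(i)}=\mu_t+\sqrt2\,\alpha_t\cos(2\theta_1i-\phi_t)$, where $\mu_0=1$, $\alpha_0=0$ and
\begin{align*}
\mu_t&=(1-\gamma_t)\mu_{t-1},\\
\alpha_t&=(1-\gamma_t)\alpha_{t-1}\cos\theta_1+\gamma_t\cos\phi_t .
\end{align*}
So $w_t=\mu_t+2\alpha_t$ satisfies $w_t\ge(1-\gamma_t)w_{t-1}\cos\theta_1+\gamma_t$, and by induction $w_t\ge\cos^t\theta_1$. Therefore
\[
\mathcal E_t=\mu_t^2+\alpha_t^2\ge w_t^2/5\ge(1-t\pi^2/n^2)/5,
\]
which proves the first claim.

Any $4h\le2n$ consecutive rounds use every $W^{(j)}$ with $|j|\le h$. For every plane $\cH_k$ and every angle $\psi$,
\[
\sum_{j=-h}^h\sin^2(j\theta_k-\psi)\ge\frac{2h+1}2-\frac1{2\sin\theta_k}\ge\frac n{20},
\]
because $2h+1\ge(2n-1)/3$, $\sin\theta_k\ge2/n$ and $n\ge5$. Thus $U\ge n\|Z\|^2/20$ on each such window. With $c=2n$, Corollary \ref{cor:order} gives $D_c\ge\|Z\|^2/(40e)$, so $\tau_c=O(n)$. Apply Theorem \ref{thm:sgd} with $\sigma=0$ and $\gamma=\sqrt\epsilon/(30\tau_c)$.
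\end{proof}

\subsection{Directed Single-Peer Schedules}
In a directed single-peer round, each worker sends to one peer and averages with the value received from a possibly different one. The gossip matrix is the mean of $I$ and a permutation matrix. It is doubly stochastic, as \cite{saps} assumes, but need not be symmetric.

\begin{theorem}\label{thm:directed}
For every $c>1$ and $n=2^m\ge4$, there is a fixed directed single-peer schedule with $\tau_1\le4n/q$ and $\tau_c\ge n^2/(4\pi^2c)$.
\end{theorem}
\begin{proof}
A \emph{shift round} replaces each $y_i$ by $(y_i+y_{i-1})/2$. It rotates $\cH_k$ by $\theta_k$ and scales it by $\cos\theta_k$, and it annihilates $((-1)^i)_i$. Let $a_1,a_2,\dots$ cycle through $1,2,4,\dots,n/2$, and put
\[
\ell_b=\lceil a_b/q\rceil,\qquad j_0=0,\qquad j_b=j_{b-1}+\ell_b-a_b .
\]
Block $b$ of the schedule consists of $\ell_b$ shift rounds followed by the matching $W^{(j_b)}$.

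\emph{Full run.} After $W^{(j_{b-1})}$ and the shifts of block $b$, the component in $\cH_k$ lies on the line at angle $(j_b+a_b)\theta_k$. The next matching multiplies its norm by $|\cos(\pi a_bk/n)|$. If $k$ is an odd multiple of $2^r$, this factor vanishes for $a_b=n/2^{r+1}$. So a matching followed by $m$ blocks gives exact consensus. Any $m$ consecutive blocks take at most $n/q+2m\le2n/q$ rounds. Hence $\tau_1\le4n/q$.

\emph{Sparse run.} Start from the unit vector of $\cH_1$ at angle $0$. Let $\xi_b$ be $a_b$ minus the number of unselected shifts in block $b$. Since $|a_b-q\ell_b|\le q$, we have $\E\xi_b^2\le pq\ell_b+q^2\le\ell_b$.

Let $b'<b$ be the last block whose matching was selected, with $b'=0$ if there is none. Just before the matching of block $b$, the state lies on the line at angle $(j_b+d_b)\theta_1$, where $d_b=\xi_{b'+1}+\dots+\xi_b$. The number $b-b'$ is distributed as $\min(\Gamma,b)$ and is independent of the $\xi$'s. By Cauchy--Schwarz,
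\[
\E d_b^2\le\sum_{r=0}^{b-1}\ell_{b-r}\,\E[\Gamma\mathbf 1_{\Gamma>r}] .
\]
Summing over the blocks completed by round $T$ gives $\sum_b\E d_b^2\le T\,\E\Gamma^2$. So the matchings remove at most $p\theta_1^2T\,\E\Gamma^2=(2c-1)\theta_1^2T$ of the error in expectation. The shifts remove at most $\theta_1^2T$. Thus $D_c\le2c\pi^2T/n^2$, and $D_c\ge1/2$ requires $T\ge n^2/(4\pi^2c)$.
\end{proof}

\section{Related Work}\label{sec:related}
\textbf{Compressed Decentralized Training}. CHOCO \cite{choco} and PowerGossip \cite{power} obtain rates from the spectral gap of a fixed gossip matrix, and \cite{saps} treats i.i.d.\ matrices. Sparse parameter exchange with changing peers has recently been used to pretrain language models \cite{spice}, with a top-$k$ rule that our results do not cover. Touri and Nedi\'c \cite{touri} give a criterion for whether independent, time-varying random averaging reaches consensus. Theorem \ref{thm:main} compares the speeds of two such processes, schedule by schedule.

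\textbf{Products of Projections}. Telescoping an inner product and applying Cauchy--Schwarz is the method of O'Donnell and Venkateswaran's proof \cite{ov} of Gao's inequality. Kwon \cite{kwon} uses it for scans of Markov chains, including positive semidefinite updates. There the trajectory is compared with its starting point, whereas we compare two moving trajectories. Gaitonde and Mossel \cite[Theorem 1.4]{gm} compare a product with certain longer products that contain it. Their bound squares the gap and divides by the number of inserted factors. For random subsequences, Theorem \ref{thm:main} has neither loss.

The mean of the sparse run is an under-relaxed Kaczmarz iteration, whose sensitivity to ordering is well known \cite{oz}. Slowly rotating lines are a standard slow example for cyclic projections \cite{rr}, and alternating lines show that Gao's constant is tight \cite{ov}. We use both. To these we add the adaptive stopping rule, the auxiliary directions that absorb the mask noise, and the realization by matchings.

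\textbf{Censoring and Laziness}. Peres and Winkler \cite{pw} showed that omitting updates cannot help in monotone spin systems started from an extreme state. Holroyd \cite{holroyd} showed that it can help for lazy transpositions, which act on the law of a single particle as pairwise averages. Our results give the exact extent of this effect for pairwise averaging in mean square, when the omissions are random. Theorem \ref{thm:directed} exploits the fact that laziness changes the speed of a drift, as does the work of Boczkowski, Peres and Sousi \cite{bps} on directed random walks.

\section{Conclusion}\label{sec:conclusion}
We determined how much random sparsification can change the progress of pairwise gossip, with optimal constants for fixed and for adaptive peer selection. On every schedule it costs at most a constant factor in traffic, and on a poorly ordered schedule it can save a factor of order $c^2$. A coordinator can therefore design its schedule for full exchange and choose the compression ratio afterwards, provided that the exchanges are mutual. The exact constants concern consensus progress. For training we proved a general upper bound and a separation on one family of problems, and we do not claim a comparison of the two training runs for every objective.

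\end{document}
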